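\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nI}{n_{\mathrm{INF}}}
\newcommand{\nA}{n_{\mathrm{ALG}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hS}{\hat S}
\newcommand{\tm}{t_{\max}}

\title{The Exact Price of Sparsification: Necessary and Sufficient Conditions for Sparse Recovery throughout the Hard Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many entries of a dense $n\times p$ Gaussian design are needed to recover an $s$-sparse binary signal from noisy linear measurements, when the entries may be chosen one by one after the responses are seen. For $s=p^{\theta+o(1)}$ we determine this number up to a factor $1+o(1)$, at every sample size between the information-theoretic threshold $\nI=2s\log(p/s)/\log s$ and $p$.

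The lower bounds allow unlimited computation. Nevertheless, the answer has a phase transition exactly at the conjectured computational threshold $\nA=2s\log(p/s)$. Above $\nA$, the recoverable fraction of the support grows linearly with the number of entries read. Below $\nA$, it is zero up to a critical budget and then jumps. A second change occurs near $n=s\log s/\log\log s$. For much smaller $n$, no sparsification rule improves on keeping $\nI$ whole rows. For much larger $n$, adaptivity saves an unbounded factor.
\end{abstract}

\tableofcontents

\section{Introduction}

The theory of sparse recovery usually measures cost in samples. In many applications the cost lies in the entries of the design, each of which has to be measured, stored and processed. This paper determines the trade-off between the two resources.

The model is the following. An unknown set $S\subset[p]$ of size $s$ generates the responses
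\begin{equation}\label{eq:model}
Y=X\one_S+Z,\qquad X_{ij}\stackrel{\text{i.i.d.}}{\sim}\cN(0,1),\qquad Z\sim\cN(0,\sigma^2I_n),
\end{equation}
where $X\in\R^{n\times p}$ and $\sigma>0$ is fixed. When all of $X$ is available, the sample sizes
\[
\nI=\frac{2s\log(p/s)}{\log s},\qquad \nA=2s\log(p/s)
\]
separate three phases.
\begin{itemize}
\item $n<\nI$: reliable recovery is impossible \cite{WWR,RXZ}.
\item $\nI<n<\nA$: the \emph{hard phase}. Exhaustive search succeeds \cite{GZ,RXZ}, but no efficient method is known. Overlap gaps \cite{GZ} and low-degree bounds \cite{BEH} give evidence of hardness in parts of this range.
\item $n>\nA$: thresholding the correlations between $Y$ and the columns finds almost all of $S$ \cite{BEH}.
\end{itemize}
Our $\nA$ is the threshold for almost exact recovery. It is smaller, by a constant factor, than the threshold $2s\log(p-s)$ for exact recovery by the Lasso \cite{Wai}, which carries the same name in \cite{CG}.

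\subsection{Adaptive sparsification}

Chaabouni and Gamarnik \cite{CG} asked how far an observed dense design can be sparsified while the signal remains recoverable. They keep each entry independently with a small probability $\psi$. For $s=\Theta(p)$ they show that a least-squares estimator succeeds with $O(p/\psi^2)$ samples. This is a sufficient condition for one mask and one estimator, close to the missing-covariate model of \cite{LW}.

We optimize over both the mask and the estimator. An algorithm sees $Y$ and then reads entries of $X$, choosing each one in the light of those already read. The entries it reads form the sparsified design. Some restriction of this kind is needed, because a rule that inspected all of $X$ for free could solve the problem first and then use the mask to write down the answer.

Theorem~\ref{thm:main} shows that the number of entries needed is $(1+o(1))Q^\star$, where
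\begin{equation}\label{eq:Qstar}
\frac{p}{Q^\star}=\frac1{\nI}+\frac{\log(1+n/s)}{s\,\Phi(n/\nA)}.
\end{equation}
The function $\Phi$ is explicit. It equals $1$ on $[1,\infty)$ and exceeds $1$ on $(0,1)$. Theorem~\ref{thm:curve} gives the fraction of $S$ that can be recovered with a smaller budget. This fraction is a continuous function of the budget above $\nA$, and it has a jump throughout the hard phase. So $\nA$, whose role as a barrier for efficient algorithms is conjectural, is provably a threshold for algorithms that are charged only for reading.

\subsection{Earlier work}

Regression with a limit on the observed attributes per sample was studied in \cite{CSS,HK}, and its sparse version in \cite{KKLP,Ito,MS}. These works treat general designs and prediction error. The bounds of Murata and Suzuki \cite{MS} amount to at least order $ps^2$ observed entries, whereas $Q^\star=O(ps)$ in our model. Adaptive entry queries have also been studied for planted cliques \cite{RS}.

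The closest sharp results concern independent coordinates that can be sampled at will \cite{HCN,MN,Cas}. In \eqref{eq:model} the active columns are tied together by $Y$, and only $n$ rows exist. Both features shape the answer. A row that is read entirely carries about $\frac12\log s$ nats about $S$, far more than its columns reveal separately. Knowing part of $S$ also makes the rest cheaper to find.

Our algorithms combine known ideas: Wald's sequential test \cite{Wald}, used for screening as in \cite{MN}; the selection of samples with extreme responses, known in genetics as selective genotyping \cite{LB}; and successive cancellation \cite{JB}. The lower bounds are the main part of the paper. They extend quiet planting \cite{AC,KZ} and the truncated moment method of \cite{RXZ} to adaptively chosen observations.

\subsection{Outline and Notations}

Section~\ref{sec:results} states the results. Section~\ref{sec:upper} proves the sufficient conditions. Sections~\ref{sec:deep} and~\ref{sec:critical} prove the necessary conditions, for $n=o(\nA)$ and $n=\Omega(\nA)$ respectively. Section~\ref{sec:concl} concludes. Three auxiliary statements are proved in Appendix~\ref{app}.

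We write
\[
L=\log(p/s),\qquad \ell=\log(1+n/s),\qquad \bar s=s+\sigma^2,\qquad X_i(V)=\sum_{j\in V}X_{ij}.
\]
The density of $\cN(0,v)$ is $\varphi_v$, and $X_{\cdot j}$ is column $j$ of $X$. The letter $C$ denotes constants that may depend on fixed parameters but not on $p$. ``W.h.p.'' means with probability tending to one.

\section{Sparse Recovery via Adaptive Sparsification}\label{sec:results}

\subsection{Setting}

Throughout, $p\to\infty$ and $s=p^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$. The support $S$ is uniform among the $s$-subsets of $[p]$, and the data follow \eqref{eq:model}. We assume
\[
(1+\varepsilon_0)\,\nI\le n\le p\qquad\text{for some fixed }\varepsilon_0>0 .
\]

\begin{definition}
An \emph{algorithm with budget $Q$} is given $Y$, $s$ and $\sigma$. It reads at most $Q$ entries of $X$ and outputs a set $\hS$ of size $s$. Each entry is chosen as a function of $Y$, a random seed and the entries read before. There is no limit on computation.
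\end{definition}

For $c\in(0,1)$ let $u_c$ be the unique solution in $(0,1)$ of
\[
1-u=c\log(1/u),
\]
and let $u_c=1$ for $c\in[1,\infty]$. Put
\[
\tau_c=\log(1/u_c),\qquad \Phi(c)=u_c+\tau_c .
\]
The ratio $(1-u)/\log(1/u)$ increases from $0$ to $1$ on $(0,1)$ and exceeds $u$. Hence $u_c<c$ for $c<1$. Also $\Phi(c)\sim1/c$ as $c\to0$, and $\Phi(c)-1\sim2(1-c)^2$ as $c\uparrow1$. Define $Q^\star$ by \eqref{eq:Qstar}.

\subsection{Results}

\begin{theorem}[The number of entries needed for recovery]\label{thm:main}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Some algorithm with budget $(1+\varepsilon)Q^\star$ has $\hS=S$ w.h.p.
\item Every algorithm with budget $(1-\varepsilon)Q^\star$ has $|\hS\cap S|\le(1-\varepsilon/2)s$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{theorem}[Phase transition at the algorithmic threshold]\label{thm:curve}\leavevmode
\begin{enumerate}
\item Suppose $n/\nA\to c\in(0,\infty]$, and let the budget be $q\,ps/\ell$ for a fixed $q>0$ with $q\ne\tau_c$. Put
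\[
\rho(q,c)=\begin{cases}0,&q<\tau_c,\\ \min\{1,\;1-u_c+(q-\tau_c)\},&q>\tau_c.\end{cases}
\]
For every $\delta>0$, some algorithm has $|\hS\cap S|\ge(\rho(q,c)-\delta)s$ w.h.p., and every algorithm has $|\hS\cap S|\le(\rho(q,c)+\delta)s$ w.h.p.
\item Suppose $n/\nA\to0$ and fix $\varepsilon\in(0,1)$. Every algorithm with budget $(1-\varepsilon)Q^\star$ has $|\hS\cap S|/s\to0$ in probability.
\end{enumerate}
\end{theorem}

By passing to subsequences, it suffices to treat the three regimes of Table~\ref{tab}. Part 2 of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:curve}, since $\Phi\ge1$ and a larger budget never hurts.

\begin{table}[h]
\centering
\caption{The number of entries needed, up to a factor $1+o(1)$.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Regime&Sample size&$Q^\star$&Recoverable fraction\\
\hline
I&$n=o(sL/\log L)$&$p\,\nI$&all or nothing\\[4pt]
II&$n=\Omega(sL/\log L)$, $n=o(sL)$&$\dfrac{2psL}{\log s+(n/s)\ell}$&all or nothing\\[10pt]
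III&$n/\nA\to c\in(0,1)$&$\Phi(c)\,ps/\ell$&zero, a jump, then linear\\[4pt]
III&$n/\nA\to c\in[1,\infty]$&$ps/\ell$&linear\\
\hline
\end{tabular}
\end{table}

In Regime II we have $\ell\sim\log L$, and $N^\star=Q^\star/p$ satisfies
\begin{equation}\label{eq:balance}
\frac{N^\star}2\log s+\frac n2\cdot\frac{N^\star\ell}{s}=(1+o(1))\,sL,\qquad \frac{N^\star\ell}s=\Theta\Big(\frac{\nA}n\Big).
\end{equation}

\begin{proof}[Proof sketch]
Suppose that $us$ coordinates are still unknown. In the rows with the largest residuals, an entry of an unknown active column has mean about $\sqrt{2\ell/(us)}$. A sequential test on these rows spends $\tau us/\ell$ entries per column. It discards almost all inactive columns and loses a fraction $e^{-\tau}$ of the active ones. The survivors are few enough to be read in full.

If $c>1$, the active survivors can be identified at once and subtracted. Then $u=e^{-\tau}$, and the total cost is $(ps/\ell)\int_0^\infty e^{-\tau}d\tau=ps/\ell$. If $c<1$, they cannot be identified until their information $\frac n2\tau$ exceeds their entropy $(1-e^{-\tau})sL$. This happens at $\tau=\tau_c$. The cost is $\tau_c\,ps/\ell$ up to that point and $u_c\,ps/\ell$ after it. When $c\to0$, it costs no more to read the screening rows in full, and these rows give the first term in \eqref{eq:balance}.

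For the lower bounds we show that a part of the support that cannot yet be identified may be replaced by Gaussian noise, whatever the algorithm does.
\end{proof}

For comparison we record what masks chosen in advance can do. The proof is the usual Fano argument, as in \cite{WWR}; see Appendix~\ref{app:oblivious}.

\begin{proposition}\label{prop:oblivious}
Suppose the retained entries are chosen independently of $(S,X,Z)$, their expected number is $Q$, and some estimator has $|\hS\cap S|/s\to1$ in probability. Then $Q\ge(1-o(1))\,p\,\nI$. If the entries are retained independently with probability $o(1)$, then $Q\ge(2-o(1))\,psL$.
\end{proposition}

The theorems have the following consequences.
\begin{itemize}
\item \textbf{An unconditional meaning for $\nA$.} A small multiple of $Q^\star$ entries buys a positive fraction of the support if and only if $c\ge1$. The jump $1-u_c$ vanishes exactly at $c=1$.
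\item \textbf{When sparsification helps.} In Regime I the best rule is to discard all but $\nI$ rows. Neither adaptivity nor the additional samples help to first order. Once $n\gg sL/\log L$, adaptive rules beat every mask chosen in advance by an unbounded factor.
\item \textbf{Sparsification budget.} The smallest fraction of the design that can be kept is $Q^\star/(np)$. In Regime III it is asymptotic to $\Phi(c)s/(n\ell)$, against at least $2sL/n$ for sparse independent masks.
\item \textbf{Running time.} For $c>1$ our algorithm uses $O(ps/\ell)$ arithmetic operations. By Theorem~\ref{thm:main}, this order is optimal.
\end{itemize}

\begin{remark}[Limitations]
We treat binary signals, Gaussian designs and polynomial sublinear sparsity. The case $s=\Theta(p)$ of the sparsification theorem in \cite{CG} is not covered. For $c\le1$ our algorithms use exhaustive search. Nothing here proves that super-polynomial time is necessary.
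\end{remark}

\section{Sufficient Conditions: Proofs}\label{sec:upper}

\subsection{Regime I}

Here $Q^\star\sim p\,\nI$. Read $N=\lceil(1+\delta)\nI\rceil$ rows in full, with $\delta$ small, and minimize the squared error over $s$-sets. By the Chernoff bound, a set with $f$ elements outside $S$ fits at least as well as $S$ with probability at most $(1+f/(2\sigma^2))^{-N/2}$. For $f\ge s^{1-\delta/4}$ this is at most $e^{-(1+\delta/2)sL}$, while $\binom ps=e^{sL+O(s)}$. For smaller $f\ge1$ it is $e^{-\Omega(s)}$, and there are $e^{o(s)}$ such sets. Hence $\hS=S$ w.h.p.

\subsection{Screening and clean-up}

In Regimes II and III we have $(1-o(1))\log L\le\ell\le L+1$. Let $\hS$ be a current estimate with $|\hS|\le2s$, and suppose
\[
|\hS\triangle S|+\sigma^2\le v,\qquad s/L^3\le v\le2s .
\]
Let $\tau$ be bounded away from zero, with $\tau=O(\ell)$. The procedure $\mathrm{Screen}(\hS,v,\tau)$ is as follows.
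\begin{enumerate}
\item Take $\lfloor n/\ell^3\rfloor$ unused rows and compute their residuals $y_i=Y_i-X_i(\hS)$. Keep the $N_1=\lfloor s\sqrt\ell\rfloor$ rows with the largest $y_i$.
\item Put $\mu^2=2(\ell-5\log\ell)/v$. For each $j\notin\hS$, read column $j$ along these rows and add up the terms $\mu X_{ij}-\mu^2/2$. Discard $j$ as soon as the sum falls below $-\tau$.
\item Return the set $\cC$ of columns that were not discarded.
\end{enumerate}

\begin{lemma}\label{lem:screen}
With probability $1-p^{-\Omega(1)}$, the procedure reads at most $(1+o(1))\tau pv/\ell+O(ps/\ell^3)$ entries, and
\[
|\cC|\le2pe^{-3\ell}+2s,\qquad |S\setminus(\hS\cup\cC)|\le(1+o(1))e^{-\tau}v .
\]
In particular, reading the columns $\hS\cup\cC$ on $O(sL)$ rows costs $O(ps/\ell^3)$.
\end{lemma}

\begin{proof}
Step 1 costs $O(ps/\ell^3)$ because $n\le p$. The residuals are independent $\cN(0,v')$, where $v'=|\hS\triangle S|+\sigma^2$. The expected number of them above $\sqrt{2v'(\ell-5\log\ell)}$ is $\Omega(s\ell^{3/2})$. So with the stated probability, all kept rows have $y_i/v'\ge\mu$. Condition on $y$.

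The columns outside $S\cup\hS$ are independent and standard Gaussian. Their expected overshoot below $-\tau$ is $O(\mu\sqrt{\log p})=o(1)$. By Wald's identity, each is read at most $2(\tau+o(1))/\mu^2$ times on average. Each survives with probability at most $e^{\tau/2-N_1\mu^2/8}\le e^{-3\ell}$. The inequalities of Chebyshev and Chernoff give the bounds on the cost and on $|\cC|$. The columns of $S$ add at most $sN_1$ to the cost.

A column of $S\setminus\hS$ has independent Gaussian entries of mean at least $\mu$ and variance at most $1$. The exponential of minus its running sum is a supermartingale, so the column is discarded with probability at most $e^{-\tau}$. Entries of two such columns have nonpositive correlations, so they are negatively associated \cite{JP}. Being discarded is a decreasing event. Hence the number of discarded active columns has variance at most $s$. It exceeds its mean by $s^{2/3}=o(e^{-\tau}v)$ with probability at most $s^{-1/3}$.
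\end{proof}

\begin{lemma}\label{lem:clean}
Given $\hS$ and $v\le s$ as above, one can find $S$ exactly w.h.p. using $O(v\log p)+o(n)$ unused rows and $O(pv/\ell)+o(ps/\ell)$ entries.
\end{lemma}

\begin{proof}
Run $\mathrm{Screen}(\hS,v,1)$. Take $n'=\lceil80v\log p\rceil$ unused rows, with residual vector $y$. For $j\in\hS\cup\cC$, round $\langle X_{\cdot j},y\rangle/n'$ to the nearest integer. Given $y$, this statistic is Gaussian with mean $(\one_S-\one_{\hS})_j\|y\|^2/(n'v')$ and variance at most $\|y\|^2/n'^2$. So with probability $1-O(1/p)$ all the rounded values equal $(\one_S-\one_{\hS})_j$. We replace $\hS$ by $S\cap(\hS\cup\cC)$ and $v$ by $v/2$.

After $O(\log L)=O(\ell)$ rounds, $v\le2s/L^3$. A last round with $\cC=[p]$ and no screening costs $O(ps/L^2)$ and returns $S$. Summing the geometric series gives the bounds.
\end{proof}

In both remaining regimes we fix a small $\delta>0$ and set aside $n_0=\lfloor\min\{(1-\delta)n,4sL\}\rfloor$ \emph{main rows}. The other rows serve the two lemmas.

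\subsection{Regime II}

Let $N=\lceil(1+\varepsilon/2)N^\star\rceil$ and $\tau=(1-\delta)N\ell/s$. Run $\mathrm{Screen}(\varnothing,\bar s,\tau)$, and read the first $N$ of its kept rows in full. An inactive column is still present after $k\ge N$ steps with probability at most $e^{-\delta^2k\mu^2/32}$. The sum of these probabilities is $o(N)$, so the total cost is $(1+o(1))pN$ w.h.p. Now read $\cC$ on the main rows.

Put $u=2e^{-\tau}$. Search for an $s$-set $S'$ and a set $T\subset S'\cap\cC$ of size $\lfloor(1-u)s\rfloor$ such that
\[
\|Y-X\one_{S'}\|^2\le2\sigma^2N\ \text{ on the full rows},\qquad \|Y-X\one_T\|^2\le2us\,n_0\ \text{ on the main rows}.
\]
W.h.p. $S'=S$ qualifies, by Lemma~\ref{lem:screen} and because $Z_i$ has conditional mean $\sigma^2Y_i/\bar s=o(1)$ given $Y_i$.

Fix a pair $(S',T)$ with $f=|S'\setminus S|\ge\sqrt u\,s$. Then $|T\setminus S|\ge f/2$. Condition on $Z$ and the columns of $S$, and bound Gaussian densities by their maxima. Both inequalities hold with probability at most
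\[
(C/f)^{N/2}\,(Cus/f)^{n_0/2}.
\]
By \eqref{eq:balance}, $\frac N2\log s+\frac{n_0}2\tau\ge(1+\varepsilon/4)sL$ for small $\delta$. So the probability is at most $e^{-(1+\varepsilon/5)sL}$ if $f\ge s/3$, and at most $e^{-sL/2}$ otherwise. There are at most $e^{fL+O(s)}$ pairs with a given $f$. Hence w.h.p. every solution has $|S'\triangle S|\le2\sqrt u\,s$.

By \eqref{eq:balance}, $\sqrt u=o(n/\nA)$. So enough rows remain for Lemma~\ref{lem:clean}, which finds $S$ at cost $o(ps/\ell)=o(Q^\star)$.

\subsection{Regime III}

Let $c_0=\lim n_0/\nA$. We maintain an estimate with
\begin{equation}\label{eq:state}
|\hS\setminus S|=o(s),\qquad |\hS\triangle S|+\sigma^2\le us,\qquad\text{for a constant }u<c_0 .
\end{equation}

\emph{Step 1: the start.} If $c>1$, take $\hS=\varnothing$ and $u=1+\delta$. If $c\le1$, choose $u_*<u_c$ close to $u_c$, and then $\delta$ so small that $c_0\log(1/u_*)>1-u_*$ and $u_*+\delta<c_0$. Run $\mathrm{Screen}(\varnothing,\bar s,\log(1/u_*)+\delta)$. Then $\cC$ contains at least $k=\lfloor(1-u_*)s\rfloor$ active columns. Let $\hS$ minimize the squared error on the main rows among $k$-subsets of $\cC$.

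Since $2^s=e^{o(n_0)}$, w.h.p. $\|Y-X\one_{T_0}\|^2=(1+o(1))n_0(\bar s-|T_0|)$ for all $T_0\subset S$. So the minimum is at most $(1+o(1))n_0w$, where $w=\bar s-k$. If a $k$-set $T$ has $f$ inactive elements, integrating over their columns gives
\[
\E\,e^{-\|Y-X\one_T\|^2/(2w)}=(1+f/w)^{-n_0/2}\,e^{-\|Y-X\one_{T\cap S}\|^2/(2(w+f))}.
\]
Thus $T$ has error at most $(1+o(1))n_0w$ with probability at most $e^{o(n_0)}(1+f/w)^{-n_0/2}$. There are at most $e^{fL+O(s)}$ such sets. The function $x\mapsto c_0\log(1+x/u_*)-x$ is concave, vanishes at $0$ and is positive at $1-u_*$. A union bound gives $|\hS\setminus S|=o(s)$, so \eqref{eq:state} holds with $u=u_*+\delta$.

\emph{Step 2: one round.} Given \eqref{eq:state}, run $\mathrm{Screen}(\hS,us,\delta)$. Let $y=Y-X\one_{\hS}$ on the main rows. Add to $\hS$ every $j\in\cC$ with $\langle X_{\cdot j},y\rangle\ge(1-\delta_1)n_0$, where $\delta_1$ is small.

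First fix $\hS$ and $\gamma>0$, and put $v'=|\hS\triangle S|+\sigma^2$. Outside probability $e^{-\Omega(sL)}$, the ratio $\|y\|^2/(n_0v')$ is within $\delta_1/2$ of $1$. Condition on $y$. Since $u<c_0$, the inactive columns pass the test independently with probability at most $e^{-(1+\delta_2)L}$, for some $\delta_2>0$. So $\gamma s$ of them pass with probability $e^{-\Omega(sL)}$. The active scores are jointly Gaussian, with means at least $(1-\delta_1/2)n_0$ and covariance at most $\|y\|^2I$. Considering their sum shows that any given $\gamma s$ of them all fail with probability $e^{-\Omega(sL)}$.

Only $e^{o(sL)}$ sets satisfy \eqref{eq:state}. So w.h.p. the test makes $o(s)$ errors for all of them at once, and the main rows may be reused. The round therefore restores \eqref{eq:state} with $u$ replaced by $(1+\delta^2)e^{-\delta}u$. Its cost is $(1+O(\delta))ps/\ell$ times the decrease in $u$.

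\emph{Step 3: the total.} A bounded number of rounds reaches any fixed level $u\in(0,u_c)$. The total cost can be made arbitrarily close to $(\tau_c+u_c-u)ps/\ell$. Padding or trimming $\hS$ to size $s$ gives the positive statement in Theorem~\ref{thm:curve}. Taking $u$ small and applying Lemma~\ref{lem:clean} proves part 1 of Theorem~\ref{thm:main}. For $c>1$ there is no exhaustive search, and the work is $O(ps/\ell+n\log n)=O(ps/\ell)$. \qed

\section{Necessary Conditions Deep in the Hard Phase: Proofs}\label{sec:deep}

\subsection{Likelihoods, stacks and planting}

For $|K|\le s$, let $\Pro_K$ be the law under which $Y=X\one_K+\cN(0,(\bar s-|K|)I_n)$. The law of $Y$ does not depend on $K$. The \emph{transcript} consists of the seed, $Y$ and the entries read. The rule that selects entries cancels from likelihood ratios. So, on the transcript,
\begin{equation}\label{eq:lik}
\frac{d\Pro_K}{d\Pro_\varnothing}=\prod_{i=1}^n\frac{\varphi_{m_i}(e_i)}{\varphi_{\bar s}(Y_i)},
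\end{equation}
where $\bar s-m_i$ is the number of entries of row $i$ read in $K$, and $Y_i-e_i$ is their sum. We often use the identity
\begin{equation}\label{eq:id}
\frac{\varphi_{m-k}(m\mu-x)}{\varphi_m(m\mu)}=\sqrt{\frac m{m-k}}\;\exp\Big(\mu x-\frac{k\mu^2}2-\frac{(x-k\mu)^2}{2(m-k)}\Big).
\end{equation}

The next lemma is a two-sided form of the reward-stack representation of bandits \cite{LS}.

\begin{lemma}[Stacks]\label{lem:stack}
Suppose the law of the data is invariant under permutations within each of several disjoint blocks of entries. Suppose each read is marked ``left'' or ``right'' before its value is seen. The law of the transcript is unchanged if, in each block, left reads receive the values of the block in order from the left, and right reads in order from the right.
\end{lemma}

\begin{proof}
Given the past, the law of the data remains invariant under permutations of the unused entries of a block. So it does not matter which unused entry answers the next read.
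\end{proof}

With the blocks $\{i\}\times K$, under $\Pro_K$, the response $Y_i$ minus the first $f$ left reads is $\mathsf B_i(\bar s-f)$, where the $\mathsf B_i$ are independent standard Brownian motions. For fixed $\epsilon,\delta>0$,
\begin{equation}\label{eq:G}
G_i=\max_{\epsilon s\le m\le\bar s}\frac{\mathsf B_i(m)^2}m\qquad\text{satisfies}\qquad \E\,e^{G_i/(2+\delta)}\le C .
\end{equation}
To see this, cut $[\epsilon s,\bar s]$ into boundedly many intervals with endpoint ratio close to $1$, and apply the reflection principle on each. The reflection principle also gives $\E\,e^{\Gamma^2/(4k)}\le3$ for the largest absolute value $\Gamma$ of a $k$-step standard Gaussian walk. Finally, if $\zeta_1,\dots,\zeta_n\ge0$ are independent with $\E e^{\zeta_i}\le C_0$, a union bound gives
\begin{equation}\label{eq:top}
\Pro\Big(\max_{|I|\le k}\sum_{i\in I}\zeta_i\ge k\log\frac{eC_0n}k+x\Big)\le e^{-x}.
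\end{equation}

Given an integer $a\le s$, vectors $y\in\R^n$ and $v\in(0,\infty)^n$, and a set $V$ with $|V|\le a$, define
\begin{equation}\label{eq:lambda}
\lambda_i(V)=\frac{\varphi_{v_i+a-|V|}(y_i-X_i(V))}{\varphi_{v_i+a}(y_i)} .
\end{equation}

\begin{lemma}[Planting several sets]\label{lem:plant}
For sets $A_1,\dots,A_M$ of size at most $a$, let $V_b=A_b\cap\bigcup_{b'<b}A_{b'}$ and $w=\sum_b|V_b|$.
\begin{enumerate}
\item $\prod_b\lambda_i(A_b)/\lambda_i(V_b)$ is a probability density with respect to the standard Gaussian law of row $i$.
\item If the $A_b$ are independent uniform $a$-subsets of a set of at least $p/2$ columns, then for $\gamma\in(0,1)$,
\[
\E\,e^{(1-\gamma)Lw}\le\exp(2M^2se^{-\gamma L}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $b$-th ratio integrates to one over the entries in $A_b\setminus V_b$, and the earlier ratios do not involve these entries. Integrate in the order $b=M,\dots,1$. For part 2, given the earlier sets, $|V_b|$ is hypergeometric. Its moment generating function at a positive argument is at most that of $\mathrm{Bin}(s,2Ms/p)$.
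\end{proof}

\subsection{Proof of part 2 of Theorem~\ref{thm:curve}}

Additional rows never hurt an algorithm. In Regime I we may raise $n$ to a small constant times $sL/\log L$, which changes $Q^\star$ by a factor close to $1$. So assume Regime II, and let the budget be $Q=(1-\varepsilon)Q^\star$.

Fix $\delta>0$ small in terms of $\varepsilon$, and put
\[
N=\lceil(1+\delta)Q/p\rceil,\qquad \psi=N\ell/s,\qquad r=\lfloor se^{-(1+6\delta)\psi}\rfloor,\qquad \xi=\psi^{3/2}r .
\]
Then $N=O(s)$, $\psi\to\infty$ and $\psi=O(\log L)$. Hence $r\ge s/L^{O(1)}$ and $\psi^2r=o(s)$. By \eqref{eq:balance},
\begin{equation}\label{eq:slack}
\tfrac N2\log s+\tfrac n2\psi\le(1-\varepsilon/2)sL .
\end{equation}
Call a column \emph{light} at time $t$ if it received at most $N$ of the first $t$ reads. At least $\delta p/2$ columns are always light. Let $U_t$ be the set of light columns in $S$.

Independently of the data, split $S$ uniformly into sets $A,T,R$ with $|R|=r$ and $|T|=\lfloor\delta s\rfloor$. Put $K=T\cup R$ and $a=|A|$. In the next two propositions, probabilities under $\Pro_K$ are averaged over $(T,R)$, and the bounds are uniform in $t$.

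\begin{proposition}\label{prop:quiet}
For every event $E$ determined by $T$, $R$ and the transcript at time $t$,
\[
\Pro(R\subset U_t,\ E)\le e^{4\xi}\,\Pro_K(E)^{1/2}+e^{-\xi/3}.
\]
\end{proposition}

\begin{proposition}\label{prop:add}
$\Pro_K(K\text{ has at most $r$ light columns at time }t)\le2e^{-\delta\psi^2r}$.
\end{proposition}

We first deduce the theorem. Given $S$ and a transcript with $|U_t|\ge r$, the event $R\subset U_t$ has probability at least $\binom sr^{-1}=e^{-o(\xi)}$. If $|U_t|=r$, then $K$ has at most $r$ light columns. The two propositions therefore give $\Pro(|U_t|=r)\le e^{-\xi/4}$. Since $|U_t|$ decreases by at most one per read, a union bound over $t$ shows that w.h.p. $|U_t|>r$ until the end.

Suppose that, in addition, $|\hS\cap S|\ge\gamma s$ for a fixed $\gamma>0$. With conditional probability at least $e^{-o(\xi)}$, the set $R$ is light at the end and the event $E=\{|\hS\cap T|\ge\gamma\delta s/2\}$ holds. Under $\Pro_\varnothing$ the output is independent of $T$, so $E$ has probability $e^{-\Omega(sL)}$. When $\|Y\|^2\le2n\bar s$, the ratio \eqref{eq:lik} is at most $e^{O(n)}=e^{o(sL)}$. Hence $\Pro_K(E)\le e^{-s}$. Proposition~\ref{prop:quiet} now shows that $\Pro(|\hS\cap S|\ge\gamma s)\to0$. \qed

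\subsubsection{Proof of Proposition~\ref{prop:quiet}}

The unread entries of $R$ act as noise, and this noise hides $A$ even if all columns outside $R$ are revealed. So add those columns to the transcript. Let $k_i$ and $x_i$ be the number and the sum of the entries of row $i$ read in $R$. By \eqref{eq:lik}, $d\Pro_{K\cup A}/d\Pro_K=\prod_i\lambda_i(A)$ with
\[
y_i=Y_i-X_i(T)-x_i,\qquad v_i=\sigma^2+r-k_i .
\]
Let $\gamma=\varepsilon/8$. Call $A$ \emph{quiet for $(y,v)$} if
\[
\sum_i\log\lambda_i(V)\le(1-\gamma)L|V|+\xi\qquad\text{for all }V\subset A .
\]

\emph{Step 1: the true set is quiet.} Assume $R\subset U_t$, so that $\sum_ik_i\le rN$. At most $N/(1-\delta)$ rows have $v_i<\delta r$. By \eqref{eq:slack}, $\frac12\sum_i\log(1+a/v_i)\le(1-2\gamma)aL$. Put $\mu_i=y_i/(v_i+a)$. By \eqref{eq:id} and the convexity of $z\mapsto-\log(1-z)$,
\begin{equation}\label{eq:q1}
\sum_i\log\lambda_i(V)\le(1-2\gamma)L|V|+\langle\mu,X\one_V\rangle .
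\end{equation}
Let $\mu^0=(Y-X\one_T)/(a+r+\sigma^2)$, which does not depend on the algorithm. Outside probability $e^{-\Omega(s)}$, the following hold:
\begin{itemize}
\item $\|\mu^0\|^2\le4n/s=o(L)$, and $\|X\one_V\|^2\le Cn|V|$ for all $V\subset S$;
\item all entries of $X$ and $Z$ are at most $p$ in absolute value;
\item any $N$ of the numbers $(\mu^0_i)^2$ have sum $O(\psi)$, by \eqref{eq:top};
\item $\|x\|^2\le C\psi rs$.
\end{itemize}
For the last item, Lemma~\ref{lem:stack} lets us write $x_i=\mathsf W_i(k_i)$ for independent Gaussian walks $\mathsf W_i$. Let $\zeta_i=\max_{0\le k\le r}(\mathsf W_i(k)^2-4\ell k)/r$. Splitting into the ranges $2^{-h-1}r<k\le2^{-h}r$ gives
\[
\Pro(\zeta_i>z)\le2e^{-\ell}\sum_{h\ge0}e^{-2^{h-1}z},\qquad\text{so}\qquad \E e^{\zeta_i/4}\le1+Ce^{-\ell}.
\]
As $ne^{-\ell}\le s$, we have $\sum_i\zeta_i\le Cs$ outside probability $e^{-s}$. Then $\|x\|^2\le4\ell rN+Crs$, as claimed.

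Now $\mu_i-\mu_i^0=(k_i\mu_i^0-x_i)/(v_i+a)$, and $\sum_ik_i^2(\mu_i^0)^2\le r\sum_ik_i(\mu_i^0)^2=O(\psi r^2)$. So $\|\mu-\mu^0\|^2\le C\psi r/s$, and
\[
\langle\mu-\mu^0,X\one_V\rangle\le C\sqrt{\psi rn|V|/s}\le\gamma L|V|/2+o(\xi).
\]
Given $\mu^0$, the variable $\langle\mu^0,X\one_V\rangle$ is Gaussian, with mean and variance at most $|V|\|\mu^0\|^2$. It exceeds $\gamma L|V|/2+\xi/2$ for some $V\subset A$ with probability at most $e^{-\xi/2}(1+e^{-\gamma L/4})^s$.

Round $y$ to a point $y'$ of the grid $(p^{-4}\mathbb Z\cap[-3p^2,3p^2])^n$. This changes each $\sum_i\log\lambda_i(V)$ by at most $1$. By \eqref{eq:q1}, outside total probability $e^{-\xi/3}$, the event $R\subset U_t$ implies that $A$ is quiet for $(y',v)$.

\emph{Step 2: a uniform bound.} For fixed $(y,v)$, let
\[
\cZ(y,v)=\E_A\Big[\one\{A\text{ quiet for }(y,v)\}\prod_i\lambda_i(A)\Big],
\]
where $A$ is a uniform $a$-subset of $K^c$. This is a function of the columns outside $K$, which are standard Gaussian under $\Pro_K$. Take $M=\lceil nL^2/\xi\rceil=L^{O(1)}$. Expand $\cZ^M$ as an average over $A_1,\dots,A_M$ and write $\lambda_i(A_b)=\lambda_i(V_b)\cdot\lambda_i(A_b)/\lambda_i(V_b)$. Quietness and Lemma~\ref{lem:plant} give
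\[
\E_K\cZ(y,v)^M\le\exp\big(M\xi+2M^2se^{-\gamma L}\big)\le e^{2M\xi}.
\]
There are $e^{O(nL)}\le e^{M\xi}$ possible pairs $(y',v)$. So the maximum $\cZ^*$ over these pairs has $\E_K(\cZ^*)^M\le e^{3M\xi}$. This is a soft-covering estimate in the spirit of \cite{Cuff}. Because it is uniform, it applies to the pair produced by the algorithm:
\[
\Pro(R\subset U_t,\ E)\le e\,\E_K[\one_E\cZ^*]+e^{-\xi/3}\le e^{4\xi}\,\Pro_K(E)^{1/2}+e^{-\xi/3}.\eqno\qed
\]

\subsubsection{Proof of Proposition~\ref{prop:add}}

Let $E$ be the event in the statement and $w=\lceil\psi r\rceil$. Let $W$ be a uniform $w$-subset of $K^c$. Under $\Pro_{K\cup W}$, given $K\cup W$ and the transcript, $W$ is a uniform subset of $K\cup W$. Therefore
\begin{equation}\label{eq:add}
\E_K\Big[\one_E\;\E_W\Big(\one\{W\text{ light}\}\frac{d\Pro_{K\cup W}}{d\Pro_K}\Big)\Big]\le\Big(\frac{r+w}{|K|}\Big)^w\le e^{-(1+5\delta)\psi w}.
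\end{equation}
We show that the inner average is at least $e^{-(1+4\delta)\psi w}$ outside probability $e^{-\Omega(s)}$. With \eqref{eq:add}, this proves the proposition.

Let $\cL$ be the set of light columns outside $K$, so $|\cL|\ge\delta p/3$. Let $d_i$ and $h_i$ be the number and the sum of the entries of row $i$ read in $\cL$. Put $\mu_i=e_i/m_i$, in the notation of \eqref{eq:lik}. Outside probability $e^{-\Omega(s)}$:
\begin{itemize}
\item Any $N$ of the numbers $\mu_i^2/2$ have sum at most $(1+3\delta)\psi$. This follows from $m_i\ge(1-2\delta)s$, \eqref{eq:G} and \eqref{eq:top}.
\item $\sum_{i:d_i>0}h_i^2/d_i\le8p$. For fixed $\cL$ and $(d_i)$, Lemma~\ref{lem:stack} bounds this sum by a $\chi_n^2$ variable, and there are at most $2^p(p+1)^n$ choices.
\item The squares of all entries read outside $K$ have sum at most $2pN$.
\end{itemize}
Let $W$ be uniform in $\cL$. Let $k_i$ and $x_i$ now be the number and the sum of the entries of row $i$ read in $W$. Then $\sum_ik_i\mu_i^2/2\le(1+3\delta)\psi w$. By Cauchy--Schwarz,
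\[
\Big|\E_W\sum_i\mu_ix_i\Big|=\frac w{|\cL|}\Big|\sum_i\mu_ih_i\Big|=O(w\sqrt\psi).
\]
Moreover $\sum_i\E_Wx_i^2=O(w^2+wN)$ and $\sum_ik_i^2\mu_i^2=O(\psi w^2)$, while $m_i-k_i\ge s/2$. So \eqref{eq:id} gives
\[
\E_W\log\frac{d\Pro_{K\cup W}}{d\Pro_K}\ge-(1+3\delta+o(1))\psi w .
\]
A uniform $w$-subset of $K^c$ lies in $\cL$ with probability at least $(\delta/4)^w=e^{-o(\psi w)}$. Jensen's inequality completes the proof. \qed

\section{Necessary Conditions around the Algorithmic Threshold: Proofs}\label{sec:critical}

We now work in Regime III, with budget $q\,ps/\ell$ and $q<\Phi(c)$. Fix $0<\epsilon<\frac12\min\{u_c,\Phi(c)-q\}$, then a small $\gamma>0$, then a large constant $D$.

A column becomes \emph{heavy} when it has been read $\lceil Ds/\ell\rceil$ times. At that moment we reveal the rest of the column at no charge. These extra reads are \emph{free}, and the others are \emph{paid}. Time $t$ counts paid reads. At the end we make all output columns heavy and pad with further reads, so that the run has a deterministic length $\tm=(q+o(1))ps/\ell$. Let $H_t$ be the set of heavy columns, and put $u_t=|S\setminus H_t|/s$. Then
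\[
|H_t|\le2qp/D,\qquad |\hS\cap S|\le(1-u_{\tm})s .
\]

For row $i$ at time $t$, let $d_i\le p$ be the number of paid reads. Let $k_i$ and $x_i$ be the number and the sum of the paid reads in $S$, so that $\sum_ik_i=O(s^2/\ell)$. Let $f_i$ be the number of free reads in $S$, and put
\[
\hat m_i=\bar s-f_i\ge u_ts,\qquad \hat\mu_i(t)=\frac{Y_i-(\text{sum of the free reads of row $i$ in }S)}{\hat m_i}.
\]
If $i(t)$ is the row of the next paid read after time $t$, define
\[
\Psi_t=\frac1{2p}\sum_{t'<t}\hat\mu_{i(t')}(t')^2 .
\]
This is the average evidence collected per column. The proof rests on three propositions.

\begin{proposition}\label{prop:A}
If $D$ is large enough, then w.h.p. $u_t\ge e^{-\Psi_t}-\gamma$ for all $t$ with $u_t\ge\epsilon$.
\end{proposition}

\begin{proposition}\label{prop:B}
W.h.p., for all $t_1\le t$ with $u_t\ge\epsilon$,
\[
\Psi_t\le\Psi_{t_1}+\gamma+(1+\gamma)\frac\ell{ps}\sum_{t_1\le t'<t}\frac1{u_{t'}} .
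\]
\end{proposition}

\begin{proposition}\label{prop:C}
Let $c<1$. W.h.p. $\Psi_t\le t\ell/(ps)+\gamma$ for all $t$ with $u_t\ge u_c+\gamma$. Moreover, $\Pro(u_{\tm}\ge u_c+\gamma,\ |\hS\cap S|\ge\gamma s)\to0$.
\end{proposition}

\begin{proof}[Proof of the converse in part 1 of Theorem~\ref{thm:curve}]
Write $q_t=t\ell/(ps)$. If $c\ge1$, let $t_1=0$. If $c<1$, let $t_1$ be the last $t\le\tm$ with $e^{-q_t}\ge u_c+4\gamma$. In the latter case, for $t\le t_1$, Propositions~\ref{prop:A} and~\ref{prop:C} show that $u_t\ge u_c+\gamma$ implies $u_t\ge u_c+2\gamma$. Since $u_t$ moves in steps of $1/s$, we get $u_{t_1}\ge u_c+\gamma$ and $\Psi_{t_1}\le q_{t_1}+\gamma$. If $q<\tau_c$ and $\gamma$ is small, then $t_1=\tm$, and Proposition~\ref{prop:C} gives the claim.

Otherwise $q_{t_1}=\tau_c-O(\gamma)$ and $e^{-\Psi_{t_1}}\ge u_c-O(\gamma)$. While $u_t\ge\epsilon$, Proposition~\ref{prop:A} gives $1/u_t\le(1+\gamma/\epsilon)e^{\Psi_t}$. Let $F_t$ be the right side in Proposition~\ref{prop:B}. Then $F_{t+1}-F_t\le he^{F_t}$ with $h=(1+O(\gamma))\ell/(ps)$, and so $e^{-F_{t+1}}\ge e^{-F_t}-h$. It follows that
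\[
u_t\ge e^{-F_t}-\gamma\ge u_c-(q-\tau_c)-O(\gamma)
\]
as long as $u_t\ge\epsilon$. For small $\gamma$ the right side exceeds $3\epsilon/2$, so the bound holds up to $\tm$. Since $\gamma$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Mark the free reads ``left'' in Lemma~\ref{lem:stack}. Then $\hat\mu_i(t)^2\le G_i/(u_ts)$ whenever $u_t\ge\epsilon$. By \eqref{eq:G} with $\delta=\gamma$,
\begin{equation}\label{eq:excess}
\E\sum_i\big(G_i-2(1+\gamma)\ell\big)_+\le Cne^{-2(1+\gamma)\ell/(2+\gamma)}=o(s).
\end{equation}
Each row is read at most $p$ times, so w.h.p. these excesses contribute $o(1)$ to $\Psi_t$.
\end{proof}

\subsection{Quiet planting under adaptive reading}

Fix $\kappa\in(0,1)$ and a set $K$ with $a=s-|K|\ge\kappa s$. Let $A$ be a uniform $a$-subset of $K^c$, and draw the data from $\Pro_{K\cup A}$. Put $k=\lfloor s/(\kappa\ell)\rfloor$. Consider any adaptive procedure with the following properties.
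\begin{itemize}
\item It knows $K$ and reads the columns $K$ in full. It may mark reads as free before seeing them.
\item It ends by naming an $s$-set $\hS$, a set $I$ of at most $k$ rows, and a set $H$ of columns. It has read $I$ and $H$ in full.
\item It reads each column outside $K\cup H$ at most $k$ times outside the rows $I$.
\end{itemize}
Use \eqref{eq:lambda} with $y=Y-X\one_K$ and $v_i=\sigma^2$. Call $A$ \emph{hidden} if every row outside $I$ has at least $\kappa s$ unread entries in $A$, and
\begin{equation}\label{eq:hidden}
\sum_{i=1}^n\log\lambda_i(V)\le(1-\kappa)L|V|+s/\sqrt L\qquad\text{for all }V\subset A\cap H .
\end{equation}
For a set $W$, consider the running sum of $X_{ij}-X_i(W)/|W|$ over the free reads of row $i$ in $W$. Let $\Delta_i(W)$ be its largest absolute value.

\begin{lemma}\label{lem:replica}
Fix $\gamma'>0$. The following hold uniformly over such procedures.
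\begin{enumerate}
\item For every transcript event $E$, $\;\Pro(A\text{ hidden},\,E)\le e^{o(s)}\,\Pro_K(E)^{1/2}+e^{-s}$.
\item $\Pro(A\text{ hidden},\ |\hS\cap A|\ge\gamma's)\le e^{-\Omega(s)}$.
\item $\Pro\big(A\text{ hidden},\ \sum_{i\in I}\Delta_i(A)^2\ge\gamma's^2\big)\le e^{-\Omega(s)}$.
\end{enumerate}
\end{lemma}

Part 3 says that a procedure cannot find rows in which a hidden set has unusual partial sums. A procedure that knew $A$ could find them. The proof uses the fact that no procedure can find them for many independent planted sets at once.

\begin{proof}
\emph{Step 1: truncation.} For fixed $V\subset A$, write $\log\lambda_i(V)$ as a constant plus half the difference of two squared standard Gaussians. Factoring the difference gives
\begin{equation}\label{eq:gg}
\log\lambda_i(V)=\frac12\log\frac{a+\sigma^2}{a+\sigma^2-|V|}+\sqrt{\frac{|V|}{a+\sigma^2}}\;g_ig_i',
\end{equation}
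where the $g_i,g_i'$ are independent standard Gaussians. By convexity, the first term is $O(|V|L/s)$.

Let $\Gamma_i(V)$ be the largest absolute value ever taken by the sum of all reads of row $i$ in $V$, or by the sum of the free ones. Call $A$ \emph{good} if it is hidden and, for all $V\subset A$ and all sets $I'$ of at most $k$ rows,
\begin{equation}\label{eq:good}
\sum_{i\in I'}y_i^2\le Cs^2,\qquad \sum_{i\in I'}\Gamma_i(V)^2\le Cs|V|,\qquad \sum_{i\in I}|\log\lambda_i(V)|\le\frac{CL|V|}\ell+C\sqrt{s|V|}.
\end{equation}
The last bound is $o(L)|V|+o(s)$. Note that $k\log(en/k)=O(s)$. By Lemma~\ref{lem:stack}, \eqref{eq:top}, \eqref{eq:gg} and a union bound over $V$, the bounds \eqref{eq:good} fail with probability at most $e^{-s}$ if $C$ is large.

Let $\Lambda(A)=d\Pro_{K\cup A}/d\Pro_K$ on the transcript. Let $F(A)$ be the sure event in part 1, and the event under study in parts 2 and 3. Put
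\[
\cZ=\E_A\big[\Lambda(A)\,\one\{A\text{ good}\}\,\one_{F(A)}\big].
\]

\emph{Step 2: moments.} Fix an integer $M\ge2$ and sets $A_1,\dots,A_M$, with $V_b$ and $w$ as in Lemma~\ref{lem:plant}. Let $O=\bigcup_bV_b$ be the set of shared columns, so $|O|\le w$. Fix a set $I_0$ of at most $k$ rows and a set $J\subset O$. We work on the event that $I=I_0$, $O\cap H=J$, and all the $A_b$ are good.

Likelihoods do not depend on the order of reading, so we may regard the rows $I_0$ and the columns $J$ as read first. Each other read $(i,j)$ with $j\notin K$ multiplies $\Lambda(A_b)$ by a factor $\varpi_b(X_{ij})$. This factor is $1$ if $j\notin A_b$. Otherwise $\varpi_b(x)=\varphi_{m-1}(e-x)/\varphi_m(e)$, where $m$ and $e$ are the current values in \eqref{eq:lik} for $K\cup A_b$. Put $\chi=\int\varphi_1\prod_b\varpi_b$.

Define a law $\mathbb D$ as follows. Draw $Y$ and the columns $K$ as under $\Pro_K$. Draw the rows $I_0$ from the density of Lemma~\ref{lem:plant} for the sets $A_b$. In the other rows, draw the columns $J$ from that density for the sets $A_b\cap J$. Run the procedure, and answer each other read from the density $\chi^{-1}\varphi_1\prod_b\varpi_b$. On our event,
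\[
\prod_b\Lambda(A_b)=\frac{d\mathbb D}{d\Pro_K}\cdot\prod_b\Big[\prod_{i\in I_0}\lambda_i(V_b)\prod_{i\notin I_0}\lambda_i(V_b\cap H)\Big]\cdot\prod_{\text{other reads}}\chi .
\]
By \eqref{eq:hidden} and \eqref{eq:good}, the middle factor is at most $\exp((1-\kappa+o(1))Lw+o(s))$.

Next, $\chi=1$ unless $j\in O\setminus J$. Each such column has at most $k$ reads outside $I_0$, and $m\ge\kappa s$ at each of them. By \eqref{eq:id}, $\log\chi\le C/s+C\sum_{b:j\in A_b}(e/m)^2$. Here $|e|\le|y_i|+\Gamma_i(A_b\cap J)+\Gamma_i(A_b\setminus J)$. So \eqref{eq:good} gives $\prod\chi\le e^{Cw}$, with $C$ depending on $M$.

There are at most $2^w$ choices of $J$ and $e^{2s/\kappa}$ choices of $I_0$. Let $F^*$ be the event that $I=I_0$ and that every $A_b$ is good and satisfies $F(A_b)$. We have shown that
\begin{equation}\label{eq:moment}
\E_K\cZ^M\le e^{2s/\kappa+o(s)}\;\E_{A_1,\dots,A_M}\Big[e^{(1-\kappa/2)Lw}\max_{I_0,J}\mathbb D(F^*)\Big].
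\end{equation}
The constant $2/\kappa$ does not depend on $M$. By Lemma~\ref{lem:plant}, the expectation on the right is at most $e^{o(s)}$. By the same lemma, for each fixed $\delta>0$, the tuples with $w>\delta s$ contribute $e^{-\Omega(sL)}$.

\emph{Step 3: conclusion.} For part 1, H\"older's inequality gives
\[
\Pro(A\text{ good},E)=\E_K[\cZ\one_E]\le e^{2s/(\kappa M)+o(s)}\,\Pro_K(E)^{1/2},
\]
and $M$ is arbitrary. In parts 2 and 3 it suffices to bound $\E_K\cZ\le(\E_K\cZ^M)^{1/M}$ for one value of $M$.

For part 2 take $M\ge2/\gamma'$. Then $F^*$ forces $w\ge\sum_b|A_b\cap\hS|-s\ge s$.

For part 3, consider tuples with $w\le\delta s$, and let $W_b=A_b\setminus O$. Comparing the two centerings gives, for $i\in I$,
\[
\Delta_i(A_b)\le\Delta_i(W_b)+2\Gamma_i(A_b\cap O)+2(w/a)\,\Gamma_i(A_b).
\]
If $\delta$ is small, \eqref{eq:good} shows that $F^*$ forces $\sum_{i\in I_0}\Delta_i(W_b)^2\ge\gamma's^2/4$ for every $b$. Under $\mathbb D$, the density of a row $i\in I_0$ depends on its entries in $W_b$ only through their sum. So the centered blocks $\{i\}\times W_b$ are independent, and are distributed as centered standard Gaussian vectors. By Lemma~\ref{lem:stack}, the $\Delta_i(W_b)$ are bounded by twice the maxima of independent Gaussian walks of length $s$. Hence
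\[
\mathbb D(F^*)\le3^{Mk}e^{-M\gamma's/64}.
\]
For large $M$, the right side of \eqref{eq:moment} is $e^{-\Omega(s)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:C}}

We apply Lemma~\ref{lem:replica} with $K=\varnothing$ and $A=S$.

\emph{Step 1: condition \eqref{eq:hidden}.} Let $V\subset S$ with $|V|\le(1-u_c-\gamma)s$. The function $-c\log(1-x)/x$ is increasing and equals $1$ at $x=1-u_c$. So, for small $\kappa$, the first terms of \eqref{eq:gg} have sum at most $(1-2\kappa)L|V|$. Let $\Xi_V$ be the sum of the second terms. Since $n\le3sL$, we have $\E e^{\Xi_V/\sqrt L}\le e^{3|V|}$. Therefore $\Xi_V>\kappa L|V|+s/\sqrt L$ for some $V$ with probability at most
\[
e^{-s/L}\big(1+e^{3-\kappa\sqrt L}\big)^s\to0 .
\]
Thus w.h.p. \eqref{eq:hidden} holds with $H=H_t$ whenever $u_t\ge u_c+\gamma$. Write $\Delta_i(t)$ for $\Delta_i(S)$ computed up to time $t$. By Lemma~\ref{lem:stack}, w.h.p. also $\Delta_i(\tm)^2\le s\log^2p$ for all $i$. We restrict attention to these two events.

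\emph{Step 2: the rows $I$.} Fix $t$ and a list of $\lceil\sqrt s\rceil$ columns. Run the algorithm until time $t$. Let $I_1$ contain each row independently with probability $d_i/p$. Let $I_2$ consist of the rows in which less than a fraction $\epsilon/2$ of the listed entries is unread. Read $I=I_1\cup I_2$ in full, without marking these reads free. If $|I|>k$, use $I=\varnothing$ instead. For small $\kappa$, Lemma~\ref{lem:replica} applies to this procedure. There are $e^{o(s)}$ choices of $t$ and the list, so its parts 2 and 3 hold for all choices at once.

Suppose $u_t\ge u_c+\gamma$, and draw the list uniformly from $S$. With conditional probability $1-o(1)$, in every row the unread fractions of the list and of $S$ differ by at most $\epsilon/4$. Then each row outside $I_2$ has at least $\epsilon s/4$ unread entries in $S$. Each row of $I_2$ has $k_i\ge\epsilon s/4$, so $|I_2|=O(s/\ell)$. Likewise $|I_1|=O(s/\ell)$. Thus $S$ is hidden with conditional probability $1-o(1)$. Part 2 of the lemma, with $t=\tm$, gives the second claim of the proposition.

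\emph{Step 3: the bound on $\Psi_t$.} Fix $\gamma'>0$. If also $\sum_i(d_i/p)\Delta_i(t)^2\ge2\gamma's^2$, Chebyshev's inequality gives $\sum_{i\in I_1}\Delta_i(t)^2\ge\gamma's^2$ with conditional probability $1-o(1)$. By part 3 of the lemma, w.h.p.
\[
\sum_i(d_i/p)\,\Delta_i(t)^2<2\gamma's^2\qquad\text{for all $t$ with }u_t\ge u_c+\gamma .
\]
W.h.p. $X_i(S)-sY_i/\bar s=\sigma^2Y_i/\bar s-Z_i=O(\log p)$ for all $i$. So for $t'\le t$,
\[
|\hat\mu_i(t')-Y_i/\bar s|\le\frac{\Delta_i(t)+O(\log p)}{\epsilon s}.
\]
Also $Y_i^2/\bar s\le G_i$, so \eqref{eq:excess} gives $\frac1{2p}\sum_id_i(Y_i/\bar s)^2\le(1+\gamma')t\ell/(ps)+o(1)$. By the triangle inequality,
\[
\sqrt{\Psi_t}\le\sqrt{(1+\gamma')t\ell/(ps)}+\sqrt{\gamma'}/\epsilon+o(1).
\]
Take $\gamma'$ small. \qed

\subsection{Proof of Proposition~\ref{prop:A}}

We compare the model with one in which the columns are independent. Two lemmas are needed; they are proved in Appendix~\ref{app}. The first replaces each $\hat\mu_i(t')$ by its value at time $t$.

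\begin{lemma}\label{lem:final}
Let $\Psi_t'=\frac1{2p}\sum_id_i\hat\mu_i(t)^2$. Then $\max_{t:u_t\ge\epsilon}|\sqrt{\Psi_t}-\sqrt{\Psi'_t}|\to0$ in probability.
\end{lemma}

\begin{lemma}\label{lem:bandit}
Let each column be active independently with probability $\pi\to0$, and fix $\nu\in\R^n$. A read $(i,j)$ returns an independent $\cN(\nu_i,1)$ value if $j$ is active, and an independent $\cN(0,1)$ value otherwise. An adaptive procedure makes $d_i$ reads in row $i$. It may also ask whether a column is active; let $H$ be the set of columns asked about. For all $\gamma',\psi_{\max}>0$ there is $\delta>0$ such that, for $\psi\le\psi_{\max}$ and large $p$, the event
\[
|H|\le\delta p,\qquad \frac1{2p}\sum_id_i\nu_i^2\le\psi,\qquad \#\{\text{active }j\notin H\}\le(e^{-\psi}-\gamma')\pi p
\]
has probability at most $2e^{-\gamma'^2\pi p/8}$.
\end{lemma}

For fixed $t$ and $\psi\le\log(1/\epsilon)+1$, let
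\[
E=\{\epsilon\le u_t\le e^{-\psi}-\gamma/2,\ \ \Psi_t'\le\psi\}.
\]
It suffices to show that $\Pro(E)\le e^{-\Omega(s)}$. We can then take a union bound over $t$ and over the multiples $\psi$ of $\gamma/4$, and use Lemma~\ref{lem:final}. Note that $E$ depends on $S$ only through $S\cap H_t$.

\emph{Step 1: turning a small part of $S$ into noise.} Fix $\eta\le\epsilon/4$ with $\eta\log(2/\epsilon)<\gamma^2/600$. Split $S$ uniformly as $K\cup A$, with $a=|A|=\lfloor\eta s\rfloor$. Let $E_K$ be the event $E$ with $K\cap H_t$ in place of $S\cap H_t$. Let $I$ be the set of rows with at least $\epsilon s/4$ paid reads in $K$, so that $|I|=O(s/\ell)$.

Given $S$ and a transcript in $E$, we have $A\subset S\setminus H_t$ with probability at least $(\epsilon/2)^a$. In that case $E_K$ holds, and $A$ is uniform in $S\setminus H_t$. A row outside $I$ has at most $\epsilon s/2$ reads in $S\setminus H_t$, which is at most half of that set. By Hoeffding's inequality, w.h.p. every row with the latter property has at least $a/4$ unread entries in $A$. Condition \eqref{eq:hidden} is trivial, because $A\cap H_t=\varnothing$.

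So, for small $\kappa$, the set $A$ is hidden for the procedure that runs the algorithm and also reads $K$ and $I$ in full. Part 1 of Lemma~\ref{lem:replica} and Jensen's inequality give
\begin{equation}\label{eq:step1}
\Pro(E)\le2(2/\epsilon)^a\Big[e^{o(s)}\big(\E\,\Pro_K(E_K)\big)^{1/2}+e^{-s}\Big],
\end{equation}
where the expectation is over a uniform set $K$ of size $s-a$.

\emph{Step 2: making the columns independent.} From now on $f_i,k_i,x_i,\hat m_i,\hat\mu_i$ refer to $K$, and the transcript is that of the run up to time $t$. Let $m_0=\bar s-\lfloor(1-\epsilon)s\rfloor$. Take independent Brownian motions $\mathsf B_i$, and put $Y_i=\mathsf B_i(\bar s)$ and $\nu_i=\mathsf B_i(m_0)/m_0$. We define two laws. In both, the free reads of row $i$ in $K$ return the successive unit increments of $\mathsf B_i$, taken from time $\bar s$ downwards, and reads outside $K$ are standard Gaussian. The paid reads in $K$ are independent $\cN(0,1)$ under $\Pro^\circ$, and independent $\cN(\nu_i,1)$ under $\widetilde\Pro$. The run is halted if more than $(1-\epsilon)s$ columns of $K$ become heavy, which does not happen on $E_K$.

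By \eqref{eq:lik} and \eqref{eq:id}, on $E_K$,
\[
\frac{d\Pro_K}{d\Pro^\circ}\le\prod_i\sqrt{\frac{\hat m_i}{\hat m_i-k_i}}\;e^{\hat\mu_ix_i-k_i\hat\mu_i^2/2}\le e^{o(s)}\prod_ie^{\hat\mu_ix_i-k_i\hat\mu_i^2/2}.
\]
The second inequality uses $\hat m_i-k_i\ge a$ and $\sum_ik_i=o(s^2)$. This is the purpose of Step 1.

Put $\omega=\nu-\hat\mu$. Under $\Pro^\circ$, given the transcript, the $\omega_i$ are independent centered Gaussians of variance at most $1/(\epsilon s)$. On the transcript together with $\nu$,
\[
\frac{d\widetilde\Pro}{d\Pro^\circ}=\prod_ie^{\hat\mu_ix_i-k_i\hat\mu_i^2/2}\cdot\exp\sum_i\Big(\omega_i(x_i-k_i\hat\mu_i)-\frac{k_i\omega_i^2}2\Big).
\]
Let $E'$ be the event that $\sum_ik_i\omega_i^2\le4\sum_ik_i/(\epsilon s)$ and $\sum_id_i\omega_i^2\le4t/(\epsilon s)$. These bounds are $o(s)$ and $o(p)$. By Markov's inequality, $E'$ has conditional probability at least $1/2$ under $\Pro^\circ$. It is invariant under $\omega\mapsto-\omega$, so the last exponential has conditional integral at least $e^{-o(s)}$ over $E'$. Hence
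\[
\Pro_K(E_K)\le e^{o(s)}\,\widetilde\Pro(E_K\cap E').
\]

\emph{Step 3: conclusion.} On $E_K\cap E'$,
\[
\frac1{2p}\sum_id_i\nu_i^2\le\psi+o(1),\qquad |K\setminus H_t|\le(e^{-\psi}-\gamma/2)|K| .
\]
At the cost of a factor $p+1$, we may let $K$ contain each column independently with probability $\pi=(s-a)/p$. Given the Brownian motions, the run under $\widetilde\Pro$ is a procedure as in Lemma~\ref{lem:bandit} that asks only about heavy columns. Apply that lemma with $\gamma'=\gamma/4$, and take $D\ge2q/\delta$. We get $\E\,\Pro_K(E_K)\le e^{-\gamma^2s/256+o(s)}$. By \eqref{eq:step1} and the choice of $\eta$, $\Pro(E)\le e^{-\Omega(s)}$. \qed

\section{Conclusion and Future Work}\label{sec:concl}

We have found, to first order, how many design entries sparse recovery needs at every sample size from the information-theoretic threshold up to $p$, and how much can be recovered with fewer. The answer singles out the conjectured computational threshold, although computation is unrestricted. Three questions remain.
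\begin{itemize}
\item The transition occurs where single columns become identifiable by their correlation with the response. Does a jump in the recovery curve mark the hard phase in other planted problems too?
\item Our proofs use $p/s\to\infty$ throughout. What is the optimal trade-off when $s=\Theta(p)$?
\item Our algorithms are fully sequential. How does $Q^\star$ change if only a bounded number of rounds of reading is allowed?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem{BEH} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727, 2022.
\bibitem{Cas} R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2014.
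\bibitem{CSS} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{CG} Y. Chaabouni and D. Gamarnik. The price of sparsity: sufficient conditions for sparse recovery using sparse and sparsified measurements. arXiv:2509.01809, 2025.
\bibitem{Cuff} P. Cuff. Soft covering with high probability. \emph{ISIT}, 2016.
\bibitem{GZ} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.
\bibitem{HCN} J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{HK} E. Hazan and T. Koren. Linear regression with limited observation. \emph{ICML}, 2012.
\bibitem{Ito} S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. \emph{NIPS}, 2017.
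\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. \emph{Ann. Statist.} 11, 1983.
\bibitem{JB} A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{KKLP} S. Kale, Z. Karnin, T. Liang and D. P\'al. Adaptive feature selection: computationally efficient online sparse linear regression under RIP. \emph{ICML}, 2017.
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102, 2009.
\bibitem{LB} E. S. Lander and D. Botstein. Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. \emph{Genetics} 121, 1989.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
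\bibitem{MN} M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{MS} T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. \emph{NeurIPS}, 2018.
\bibitem{RS} M. Z. R\'acz and B. Schiffer. Finding a planted clique by adaptive probing. \emph{ALEA} 17, 2020.
\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{Wai} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{Wald} A. Wald. \emph{Sequential Analysis}. Wiley, 1947.
\bibitem{WWR} W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory} 56, 2010.
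\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:final}}

Condition on $S$. Stop the run just before the free reads that would bring $u_t$ below $\epsilon$. In row $i$, put $m_i=\hat m_i-k_i$ and $z_i=x_i-k_i\hat\mu_i$. Given the past, the unread entries of row $i$ in $S$ are jointly Gaussian, with common mean $\mu_i=\hat\mu_i-z_i/m_i$ and covariance $I-\one\one^{\mathsf T}/m_i$.

A read in $S$ with value $x$ replaces $z_i$ by
\[
(1-b/m_i)\,z_i+b\,(x-\mu_i),
\]
where $b=1$ for a paid read and $b=k_i/(\hat m_i-1)\le1$ for a free one. The terms $b(x-\mu_i)$ are martingale differences of variance at most $b^2$. Over the whole run, $\sum b^2\le k_i+Ck_i^2/s\le Ck_i$. The factors $1-b/m_i$ lie in $[0,1]$, so summation by parts bounds $|z_i|$ by twice the maximum of the martingale. By Doob's inequality,
\begin{equation}\label{eq:z}
\sum_i\E\max_tz_i(t)^2\le C\,\E\sum_ik_i=O(s^2/\ell).
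\end{equation}

For $t\ge t'$, the quantity $\hat m_i(t)\,(\hat\mu_i(t')-\hat\mu_i(t))$ is the sum of $X_{ij}-\hat\mu_i(t')$ over the free reads of row $i$ in $S$ between the two times. There are at most $m_i(t')$ of them, so centering at $\mu_i(t')$ instead changes the sum by at most $|z_i(t')|$. Apply Lemma~\ref{lem:stack} conditionally on the past at time $t'$. The recentered sum is then a value of a Brownian bridge of length at most $\bar s$. Hence
\[
\E\Big[\max_{t\ge t'}\big(\hat\mu_i(t)-\hat\mu_i(t')\big)^2\ \Big|\ \text{past at }t'\Big]\le C\,\frac{s+z_i(t')^2}{s^2}.
\]
Take $i=i(t')$, sum over $t'$ and divide by $2p$. Each row occurs at most $p$ times, so by \eqref{eq:z} the result has expectation $O(1/\ell)$. The triangle inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:bandit}}

For column $j$, let $N_j$ be the sum of $\nu_iX_{ij}$ over its reads, and let $e_j$ be the sum of $\nu_i^2$. Its likelihood ratio is $\Lambda_j=e^{N_j-e_j/2}$. Assume the first two conditions of the event, so that $\sum_je_j\le2\psi p$.

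Fix $\delta'>0$. Given the active set, for a fixed set $T$ of inactive columns, $\sum_{j\in T}N_j$ is a martingale with conditionally Gaussian increments. The probability that it is below $-\delta'p$ while $\sum_je_j\le2\psi p$ is at most $e^{-\delta'^2p/(4\psi_{\max})}$. For small $\delta$ we may take a union bound over all $T$ with $|T|\ge(1-3\delta)p$. So, outside probability $e^{-\Omega(p)}$, at most $\delta p$ columns are active, and every such $T$ satisfies, by Jensen's inequality,
\[
\sum_{j\in T}\Lambda_j\ge|T|\,e^{-(\psi+\delta')p/|T|}\ge(e^{-\psi}-\gamma'/4)\,p .
\]
The last step holds when $\delta'$ and $\delta$ are small. It follows that
\begin{equation}\label{eq:mass}
\sum_{j\notin H}\min\{\Lambda_j,\pi^{-1/2}\}\ge(e^{-\psi}-\gamma'/4)\,p .
\end{equation}
Indeed, this is immediate if more than $\delta p$ columns outside $H$ have $\Lambda_j>\pi^{-1/2}$. Otherwise take for $T$ the inactive columns outside $H$ with $\Lambda_j\le\pi^{-1/2}$.

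The event \eqref{eq:mass} is determined by the transcript, including the answers about $H$. Given the transcript, the columns outside $H$ are active independently, with probabilities
\[
\frac{\pi\Lambda_j}{1-\pi+\pi\Lambda_j}\ge\frac{\pi\min\{\Lambda_j,\pi^{-1/2}\}}{1+\sqrt\pi}.
\]
On \eqref{eq:mass} these probabilities have sum at least $(e^{-\psi}-\gamma'/2)\pi p$. The Chernoff bound for the lower tail gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:oblivious}}\label{app:oblivious}

By Fano's inequality, the mutual information between $S$ and the observations is at least $(1-o(1))sL$. Let $k_i$ be the number of retained entries of row $i$ in $S$. The mutual information is at most the average divergence of $\Pro_S$ from $\Pro_\varnothing$. By \eqref{eq:lik}, this equals
\[
\frac12\sum_i\E\log\frac{\bar s}{\bar s-k_i}\le\sum_i\frac{\E k_i}{2s}\log\frac{\bar s}{\sigma^2}=\frac Q{2p}\log\frac{\bar s}{\sigma^2},
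\]
where the inequality is convexity. This proves the first claim. For an independent mask of density $\psi=o(1)$ we have $k_i\sim\mathrm{Bin}(s,\psi)$. Then $\E\log(\bar s/(\bar s-k_i))\le\E[k_i/(\bar s-k_i)]=(1+o(1))\psi$. So the information is at most $(1+o(1))Q/(2p)$, which proves the second claim. \qed

\end{document}
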